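# Limits of Closed-Form Partial Derivatives of Rigid-Body Forward Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Russell and Wensing express each second-order partial derivative of inverse dynamics through a constant number of quantities attached to the three joints involved. They reach forward dynamics only through the inverse mass matrix. This paper determines how many continuously differentiable quantities per joint an exact formula of the same kind needs for forward dynamics. For almost every revolute robot on a tree of bounded branching, the answer on a dense open set of states is $\Theta(\sigma)$, where $\sigma$ is the Strahler number of the tree. The lower bound holds on every nonempty open set of states. If the formula must hold at all states, $O(\log N)$ quantities suffice for any tree of $N$ bodies with nondegenerate joint inertias. The planar point-mass pendulum, for which $\sigma=1$, then needs $\Omega(\log N)$, as do its KKT dynamics with a pinned tip. The lower bounds place no restriction on how the quantities are combined.

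## I. Notations, Symbols and Acronyms

Bodies are numbered $1,\dots,N$, and only body 1 is joined to the ground. Body $i$ has parent $\lambda(i)$ and subtree $\nu(i)$. The *state* is $z=(q,\dot q,\tau)$.

The *Strahler number* of a leaf is 1. That of any other body is the largest number among its children, plus one if two or more children attain it. The number of body 1 is denoted by $\sigma$. A serial chain has $\sigma=1$, and a complete binary tree has $\sigma=\log_2(N+1)$.

Acronyms:

1. ID, FD: inverse dynamics, forward dynamics
2. FO, SO: first-order, second-order
3. DoF: degree of freedom
4. LCA: lowest common ancestor

Section II defines closed forms, states the results R1–R4, and relates them to earlier work. Section III lists four properties L1–L4 and then derives them. Section IV constructs the closed forms. Sections V and VI prove the lower bounds for branched trees and for a serial chain. Section VII treats the KKT dynamics.

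## II. Closed Forms: Definitions and Results

### A. Dynamics

In body coordinates, the equations of motion are [4]

$$
\begin{aligned}
v_i&=X_iv_{\lambda(i)}+S_i\dot q_i, &
a_i&=X_ia_{\lambda(i)}+S_i\ddot q_i+v_i\times S_i\dot q_i,\\
f_i&=I_ia_i+v_i\times^*I_iv_i+\sum_{\lambda(c)=i}X_c^\top f_c, &
\tau_i&=S_i^\top f_i,
\end{aligned}\tag{1}
$$

with $v_0=0$ and $a_0=-a_g$. Joints are as in Ref. [1] and may have several DoFs. Throughout, $I_i$ is positive semidefinite and $S_i^\top I_iS_i$ is positive definite.

For single-DoF joints with axes $s_i$, the articulated-body quantities in ground coordinates are

$$
A_i=I_i+\sum_{\lambda(c)=i}P_cA_c,\qquad J_i=s_i^\top A_is_i>0,\qquad P_i=1-\frac{A_is_is_i^\top}{J_i},
$$

$$
\Omega_i=P_i^\top\Omega_{\lambda(i)}P_i+\frac{s_is_i^\top}{J_i},\qquad \Omega_0=0. \tag{2}
$$

They satisfy $s_i^\top P_i=0$ and $P_iA_is_i=0$. The *pivot* of a joint $c\ne1$ is

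$$\kappa_c=s_c^\top A_{\lambda(c)}s_{\lambda(c)}.$$

In a serial chain the pivot is the constant $s_c^\top I_{\lambda(c)}s_{\lambda(c)}$.

### B. Closed Forms

An *entry* is a scalar FO or SO derivative of $\ddot q_i=\mathrm{FD}_i(z)$ with respect to variables of joints $j$ and $k$, possibly equal. Seven *types* of derivative can be nonzero:

$$\partial_q,\quad\partial_{\dot q},\quad\partial_\tau,\quad\partial_q^2,\quad\partial_q\partial_{\dot q},\quad\partial_{\dot q}^2,\quad\partial_q\partial_\tau .$$

A *closed form of width* $L\ge1$ on a set $\mathcal U$ of states consists of *records* $x_i:\mathcal U\to\mathbb R^L$, one per joint, such that each entry is a function of $(x_i,x_j,x_k)$. This function is arbitrary and may depend on the robot and on the indices. A record may depend on the whole state. Records must have some regularity, since otherwise one real number could encode the state.

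The ID formulas of Ref. [1] are a closed form of constant width, with

$$x_i=(S_i,\dot S_i,\dot\Psi_i,\ddot\Psi_i,I_i^C,B_i^C,f_i^C).$$

The lower bounds below need only a *closed form for one type* $D$. This means that $D\ddot q_i$, with $D$ acting on the variables of a single joint $j$, is a function of $(x_i,x_j)$ for all $i,j$.

A revolute robot on a given tree is specified by its joint placements and its physically consistent, positive definite inertias. These parameters form a connected analytic manifold, to which "almost every" refers. Gravity is fixed and arbitrary.

### C. Results

**R1 (all robots).** *Every robot of Section II-A has a closed form of width $O(\log N)$ on the whole state space, with analytic records.*

**R2 (generic robots).** *Fix a tree with Strahler number $\sigma$.*

*(a) Suppose that all joints have one DoF and each body has at most $\Delta$ children. There is a closed form of width $O(\Delta\sigma)$, with analytic records, on the set of states where all pivots are nonzero. For almost every revolute robot this set is open and dense. For a serial chain with nonzero pivots it is the whole state space.*

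*(b) For almost every revolute robot on the tree, every closed form for any one type, with $C^1$ records on any nonempty open set of states, has width*

$$L\ge\sigma/20-11.$$

**R3 (pendulum).** *Consider the planar pendulum with $N\ge9$ massless unit rods and unit masses at their tips. Let $\mathcal U$ be any neighborhood of a state with $q_l=\pi/2$ for all $l\equiv2\pmod 4$. Suppose the records are all $C^1$, or all continuous and semialgebraic in $(\cos q,\sin q,\dot q,\tau)$. Then every closed form on $\mathcal U$ for any one type has width*

$$L\ge\tfrac12\left\lfloor\log_2\tfrac{N-1}{4}\right\rfloor .$$

**R4 (KKT dynamics).** *R3 also holds for the KKT accelerations when a planar point contact pins the tip.*

For bounded $\Delta$, R2 gives the optimal order $\Theta(\sigma)$ on each tree. Part (b) also applies to piecewise smooth records, because it holds on any open set. R1 is optimal for two separate reasons: branching, by R2(b), and vanishing pivots, by R3.

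Refs. [1], [2] obtain the SO derivatives of FD from those of ID by applying $M^{-1}$, extending the FO relation of Ref. [5]. Ref. [3] accelerates their contraction with a vector. I know of no earlier lower bound on the size of such formulas.

Several ingredients are borrowed:

- The summaries in L1 are a form of the divide-and-conquer articulated bodies of Ref. [6]. The hierarchy in Section IV-A is of the kind used in Ref. [7].
- L3 and L4 are analogues of the generator form of an irreducible tridiagonal inverse [8]. That form is known to fail for reducible matrices [9]. R3 shows that, for the pendulum, no regular replacement has constant width.
- The count over nested sets of joints adapts the distance-labeling bound of Gavoille, Peleg, Pérennes and Raz [10]. Measuring information by ranks of differentials follows Abelson [11].
- Alon and Schieber [12] prove an $\Omega(n\log n)$ storage bound for two-step interval products, when answers are formed by multiplying stored products. R3 allows any rule of combination.
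- The unforced tension equations of Section VI, and their product solution, appear in Ref. [13].

## III. Identities and Properties

A *cluster* $C$ is a connected set of bodies, together with their joints. Let $r$ be its top body. A *hole* is a body outside $C$ whose parent is in $C$. Write $\phi_i=X_i^\top f_i$.

The *inputs* of $C$ are $v_{\lambda(r)}$, $a_{\lambda(r)}$, and $\phi_h$ for each hole $h$. Its *outputs* are $\phi_r$, and $v_{\lambda(h)},a_{\lambda(h)}$ for each hole.

**L1.** The outputs are polynomials of degree at most two in the inputs. Accelerations and forces enter linearly, with coefficients independent of velocities. The list of all coefficients, called the *summary* of $C$, is an analytic function of the states of the joints in $C$. It has bounded length if the number of holes is bounded.

**L2.** Partition the bodies into clusters, with $i,j,k$ as singletons. Each entry with these joints is determined by their three joint states and the summaries of the other clusters.

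**L3.** Suppose all joints have one DoF and all pivots are nonzero. Each body $u$ has lists $\mathrm{top}_u$ and $\mathrm{bot}_u$, of bounded length and analytic in the state, with the following property. For every proper descendant $w$ of $u$, the summary of $\nu(u)\setminus\nu(w)$ is determined by $\mathrm{top}_u$ and $\mathrm{bot}_w$.

**L4.** Make the assumptions of L3, and let $F_l=\{f:s_l^\top f=0\}$ in ground coordinates. Let $i,j$ be leaves with LCA $m$, lying below children $c\ne i$ and $e\ne j$ of $m$, respectively. If $D$ acts on joint $j$, then

$$D\ddot q_i=U_i^\top H_mV_j. \tag{3}$$

Here $U_i$ and $V_j$ take values in the fixed five-dimensional space $F_1$, and $H_m$ is a bilinear form on $F_1$. All three are functions of the state. The function $U_i$ is specified by $i$ alone, $V_j$ by $j$ and $D$, and $H_m$ by $(m,c,e)$.

These properties are proved in order.

**Derivation of L1.** The velocities in $C$ are affine in $v_{\lambda(r)}$. The remaining equations (1) form a linear system for the joint accelerations. Its right-hand side is affine in the input accelerations and forces, and quadratic in $v_{\lambda(r)}$.

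Its matrix is the mass matrix of $C$ on a fixed base, which is positive definite. Indeed, a moving joint with no moving ancestor in $C$ contributes $\dot q_l^\top S_l^\top I_lS_l\dot q_l>0$ to twice the kinetic energy.

**Derivation of L2.** Equate each input of a cluster with the corresponding output of its neighbor, or with the ground values. By L1, the solutions of these interface equations correspond bijectively to those of (1). There is therefore exactly one, and it determines $\ddot q_i$.

Varying the states of joints $j$ and $k$ changes no other cluster's summary. The given data thus determine $\ddot q_i$ as a function of those states, and hence determine its derivatives.

**Derivation of L3.** In body coordinates, put

$$y_i=(v_i,\ a_i\bmod s_i,\ f_i),\qquad s_i^\top f_i=\tau_i .$$

This is described by $v_i\in\mathbb R^6$ and a vector $\eta_i\in\mathbb R^{10}$. Let $c$ be a child of $i$. Eliminating the subtrees of the other children by L1 gives

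$$f_i=\tilde A_ca_i+\beta_c(v_i)+\phi_c. \tag{4}$$

Here $\beta_c$ has degree at most two, and the symmetric matrix $\tilde A_c$ is $A_i-P_cA_c$ expressed in frame $i$. With $\hat s_c=X_c^{-1}s_c$, we have $\hat s_c^\top\tilde A_cs_i=\kappa_c\neq0$.

Given $y_i$, the vector $a_i$ is known up to a multiple of $s_i$. The condition $\hat s_c^\top\phi_c=\tau_c$ fixes this multiple, and so determines $y_c$. Conversely, given $y_c$, the vector $a_i$ is known up to a multiple of $\hat s_c$, which is fixed by $s_i^\top f_i=\tau_i$.

Hence $y_i\mapsto y_c$ is a bijection of the form

$$(v,\eta)\mapsto(Xv+v^\circ,\ G\eta+\psi(v)),$$

with $X,G$ invertible and $\deg\psi\le2$. Such maps form a group, and each has a bounded number of coefficients. Let $\Theta_i$ be their composition along the path from body 1 to body $i$.

The equations of $\nu(u)\setminus\nu(w)$ are equivalent to three conditions:

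1. the kinematic equations of joint $u$;
2. $y_{\lambda(w)}=\Theta_{\lambda(w)}\Theta_u^{-1}y_u$;
3. Eq. (4) for $c=w$, with $a_{\lambda(w)}$ in the class specified by $y_{\lambda(w)}$.

It suffices to let $\mathrm{top}_u$ contain $\Theta_u$ and the state of joint $u$, and to put

$$\mathrm{bot}_w=(\Theta_{\lambda(w)},\tau_{\lambda(w)},\tilde A_w,\beta_w).$$

**Derivation of L4.** Work in ground coordinates and define

$$w_j=Df_j-P_jA_j\,Da_{\lambda(j)}. \tag{5}$$

For $l\ne j$, the quantities $s_l,I_l,v_l,\tau_l$ do not depend on the variables of the leaf $j$. Applying $D$ to the equations of body $l$ gives

$$Da_l=Da_{\lambda(l)}+s_lD\ddot q_l,\qquad Df_l=I_lDa_l+\sum_{\lambda(b)=l}Df_b,\qquad s_l^\top Df_l=0 .$$

Elimination from the leaves inward yields $Df_l=A_lDa_l+p_l$. Here $p_{\lambda(j)}=w_j$, and $p_{\lambda(l)}=P_lp_l$ along the path from $\lambda(j)$ to body 1. Elsewhere $p_l=0$. It also yields

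$$D\ddot q_l=-\frac{s_l^\top(A_lDa_{\lambda(l)}+p_l)}{J_l},\qquad Da_l=P_l^\top Da_{\lambda(l)}-\frac{s_ls_l^\top p_l}{J_l}.$$

By (2) and induction, $Da_l=-\Omega_lp_l$ on that path. Continuing from $m$ out to $i$ gives

$$D\ddot q_i=\gamma_i^\top\Omega_m\gamma_j,\qquad
\gamma_i=P_c\cdots P_{\lambda(i)}\frac{A_is_i}{J_i}\in F_c,\qquad
\gamma_j=P_e\cdots P_{\lambda(j)}w_j\in F_e. \tag{6}$$

For a child $b$ of $l$, the map $P_l:F_b\to F_l$ is invertible, with inverse

$$u\mapsto u-A_ls_l\,(s_b^\top u)/\kappa_b. \tag{7}$$

Thus $\Pi_b=P_1\cdots P_{\lambda(b)}:F_b\to F_1$ is invertible. Set

$$U_i=\Pi_c\gamma_i,\qquad V_j=\Pi_e\gamma_j,\qquad U^\top H_mV=(\Pi_c^{-1}U)^\top\Omega_m(\Pi_e^{-1}V).$$

The products defining $U_i$ and $V_j$ run along the full paths to body 1, so they do not depend on the choice of $m$. This proves (3).

## IV. Construction of Closed Forms

### A. Case A: All Robots (R1)

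Add massless welded bodies so that each body has at most two children. This at most doubles $N$. Split the tree recursively into clusters with at most three holes, using two rules.

- If a cluster has at most two holes, cut an edge that leaves at most $5/6$ of its bodies on each side. Such an edge exists in every tree of maximum degree three with at least two vertices.
- If it has three holes, cut just above the deepest LCA of two of them. Exactly two holes lie below that body, so each part has two holes.

The resulting hierarchy has depth $O(\log N)$ and ends in singletons. Let $x_i$ contain the state of joint $i$ and, for each non-root cluster containing $i$, the summary of its sibling. By L1, this is an analytic record of width $O(\log N)$.

Every maximal cluster of the hierarchy that avoids $i,j,k$ is the sibling of a cluster containing one of them. These clusters and the three singletons partition the tree. L2 now proves R1.

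### B. Case B: Nonzero Pivots (R2(a))

Let $g_i$ consist of the following $O(\Delta)$ numbers:

- the state of joint $i$;
- the list $\mathrm{bot}_i$ and the summary of the complement of $\nu(i)$, if $i\neq 1$;
- the list $\mathrm{top}_u$ and the summary of $\nu(u)$, for each child $u$ of $i$.

Mark $i,j,k$ and their pairwise LCAs. Each component of the unmarked bodies is one of three kinds:

- the complement of the subtree of the highest marked body;
- $\nu(u)$, with $\lambda(u)$ marked;
- $\nu(u)\setminus\nu(w)$, with $\lambda(u)$ and $w$ marked.

By L2 and L3, the entry is determined by the lists $g_m$ of the marked bodies.

At each non-leaf body, choose one child of largest Strahler number, and call the edges to the other children *light*. The Strahler number drops across a light edge, so a path from body 1 has at most $\sigma-1$ of them.

Let $x_i$ contain $g_i$, and $g_m$ for the upper end $m$ of each light edge on the path to $i$. The LCA of two bodies is either one of them or the upper end of a light edge on one of their paths. Hence the three records contain all the marked lists, and their width is $O(\Delta\sigma)$.

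Finally, if all axes coincide, then $\kappa_c=J_{\lambda(c)}>0$. The product of the pivots is therefore a nonzero analytic function of the robot and the state. For almost every revolute robot, it is nonzero on an open dense set of states. This proves R2(a).

## V. Lower Bound for Branched Trees

Fix a type $D$ and put $h=\sigma-1$. We may assume $h\ge2$.

### A. Selection of Leaves

Below a body with Strahler number $b\ge2$, possibly at that body itself, there is a body with two children of number $b-1$. Applying this repeatedly selects $2^h$ leaves, indexed by binary words of length $h$.

It also selects a body $m_p$ for each shorter word $p$. The selected leaves beginning with $p0$ and with $p1$ lie below two different children of $m_p$. Among words of equal length, no $m_p$ is an ancestor of another.

Let $t\le h-2$, and let $\xi$ be a word of length $h-t-1$. For each $p$ of length $t$, L4 applies to $i=p0\xi$ and $j=p1\xi$. Define a differential form on the state space by

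$$\omega_{p,\xi}=U_i^\top(dH_{m_p})V_j .$$

### B. Independence of the Forms

**Claim.** *For almost every revolute robot, the $2^t$ forms $\omega_{p,\xi}$ with fixed $t,\xi$ are linearly independent on an open dense set of states.*

Consider the square matrix

$$\mathcal J_{p,p'}=\omega_{p,\xi}(\partial/\partial q_{m_{p'}}).$$

After multiplication by a power of the product of the pivots, $\det\mathcal J$ is analytic in the robot and the state. It therefore suffices to find one robot and state with nonzero pivots and $\det\mathcal J\ne0$.

**1) The robot.** Take all axes parallel to gravity, and call this direction vertical. For each $m=m_p$ with $|p|=t$, let $c$ and $e$ be its children above $i=p0\xi$ and $j=p1\xi$. Call the bodies in these subtrees $\nu(c),\nu(e)$ *lower*, and all other bodies *upper*.

All upper joints share one axis $s$. The joints of each lower subtree share an axis at distance one from $s$. Each body is rotationally symmetric about its joint axis, except that the leaves $i,j$ have their centers of mass off the axis.

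Multiply all lower inertias by $\varepsilon$. Set $\dot q_j=1$ and $\tau_j=\varepsilon\hat\tau_j$ at the leaves $j$, and set all other rates and torques to zero.

The vectors $\gamma_i$ do not depend on $\varepsilon$. The upper quantities $A_l,P_l,\Omega_l$ are analytic at $\varepsilon=0$, where they do not depend on $q$. At $\varepsilon=0$ the wrench $A_ms$ is a pure vertical couple, so $\kappa_c=\kappa_e=J_m$. Every other pivot joins coaxial joints and is positive. Thus all pivots are nonzero for small $\varepsilon>0$.

**2) The transmitted forces.** For a non-leaf lower body $l$, we have $A_ls_l=I_ls_l$, a pure couple. So $P_l$ preserves the force component of a wrench. The wrench $A_is_i/J_i$ has a nonzero horizontal force because the leaf $i$ is unbalanced. By (6), $\gamma_i$ has the same horizontal force, denoted by $\bar u$.

For $\gamma_j$, divide the lower force equations by $\varepsilon$ and differentiate in $\hat\tau_j$ instead of $\tau_j$. This only multiplies a row of $\mathcal J$ by a power of $\varepsilon$. The rescaled equations are analytic at $\varepsilon=0$, where the upper bodies remain at rest for all values of the variables of $j$.

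In this limit $Da_{\lambda(j)}$ is a multiple of $s_j$, so the second term of (5) vanishes. Leaf $j$ is a rotor on a fixed axis. In complex notation, its horizontal force is a nonzero constant times

$$\big(\mathrm i\,\hat\tau_j/\hat J_j-\dot q_j^2\big)e^{\mathrm iq_j},\qquad \hat J_j=J_j/\varepsilon .$$

Each of the seven types of derivative of this expression is nonzero at $\dot q_j=1$. The rescaled $\gamma_j$ therefore has a limit with horizontal force $\bar u'\ne0$.

**3) The matrix at $\varepsilon=0$.** Put $u=P_m\gamma_i$ and $u'=P_m\gamma_j$. These wrenches have horizontal forces $\bar u,\bar u'$ and zero moment about $s$.

The map $\Pi_m$ does not depend on $q$. Holding $U_i,V_j$ fixed thus means holding $u,u'$ fixed. By (2) and (7),

$$U_i^\top H_mV_j=u^\top\Omega_{\lambda(m)}u'+\frac{(s_c^\top u)(s_e^\top u')}{J_m}
=u^\top\Omega_{\lambda(m)}u'+\frac{|\bar u||\bar u'|\sin\alpha\sin\beta}{J_m}.$$

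Here $\alpha$ is the angle from the radius joining $s$ to $s_c$ to the vector $\bar u$. The angle $\beta$ is defined in the same way for $s_e$ and $\bar u'$.

Increasing $q_m$ decreases both angles at unit rate. Changing $q_{m_{p'}}$ with $p'\ne p$ affects neither. The rescaled matrix $\mathcal J$ therefore tends to a diagonal matrix with entries

$$-|\bar u||\bar u'|\sin(\alpha+\beta)/J_m .$$

Changing $q_c$ rotates $\bar u$ and leaves $\bar u'$ fixed, so all these entries can be made nonzero. Then $\det\mathcal J\ne0$ for small $\varepsilon>0$, which proves the claim.

### C. Dimension Count

Take a robot for which the claim holds for all $t,\xi$ and all types. Suppose it has a closed form for $D$ with $C^1$ records on an open set.

Choose a state in that set where all pivots are nonzero, all the independence statements hold, and each map $(x_i,x_j)$ has locally constant rank. These are finitely many open dense conditions. By the constant rank theorem, $d(D\ddot q_i)$ lies in the span of $dx_i$ and $dx_j$ at this state.

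For a set $\mathcal S$ of selected leaves, let $W_{\mathcal S}$ be the span of the differentials of all components of $x_i,U_i,V_i$ with $i\in\mathcal S$. Then $\dim W_{\mathcal S}\le(L+10)|\mathcal S|$.

Let $\mathcal S_{t,\xi}$ be the set of $2^{t+1}$ selected leaves whose words end in $\xi$. For fixed $t$ these sets partition the selected leaves, and the partition becomes coarser as $t$ increases. Differentiating (3) gives

$$\omega_{p,\xi}\in W_{\mathcal S_{t,\xi}}.$$

Let $Y_b$ be the span of the differentials of the 25 components of $H_{m_p}$, over all $p$ with $|p|\in\{0,6,\dots,6(b-1)\}$. Put $Y_0=0$. For $t=6b\le h-2$,

$$\dim Y_b\le\tfrac{25}{63}2^t<\tfrac25\,2^t .$$

The $2^t$ independent forms $\omega_{p,\xi}$ lie in $W_{\mathcal S_{t,\xi}}\cap Y_{b+1}$. They span at least $\frac35 2^t$ dimensions modulo $Y_b$. Writing $r_b(\mathcal S)=\dim\big((W_{\mathcal S}+Y_b)/Y_b\big)$, we obtain

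$$r_{b+1}(\mathcal S_{t,\xi})\le r_b(\mathcal S_{t,\xi})-\tfrac35\,2^t .$$

Consider the sum of $r_b$ over the current partition. It starts at no more than $(L+10)2^h$. The inequality above lowers it by at least $\frac3{10}2^h$. Passing to the partition for $t+6$ cannot raise it, because $r_{b+1}$ is subadditive.

There are at least $(h-1)/6$ steps, and the sum stays nonnegative. Hence

$$L+10\ge(h-1)/20=(\sigma-2)/20,$$

which proves R2(b).

## VI. Lower Bound for a Serial Chain

### A. Dynamics of the Pendulum

Put $\theta_l=q_1+\dots+q_l$. Let $\bar e_l$ and $\bar n_l$ be the unit tangent and normal of rod $l$. The net motor torque on that rod is $\mu_l=\tau_l-\tau_{l+1}$, with $\tau_{N+1}=0$.

With tension $T_l$, the rod exerts the force $\bar F_l=-T_l\bar e_l+\mu_l\bar n_l$ on mass $l$, and $-\bar F_l$ on mass $l-1$. Newton's law gives

$$\ddot{\bar e}_l=2\bar F_l-\bar F_{l-1}-\bar F_{l+1}\quad(l\ge2),\qquad \ddot{\bar e}_1=\bar F_1-\bar F_2+\bar g .$$

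Terms with index $N+1$ are zero. For $l\ge2$, the tangential and normal components are

$$2T_l-T_{l-1}\cos q_l-T_{l+1}\cos q_{l+1}=\dot\theta_l^2+\mu_{l+1}\sin q_{l+1}-\mu_{l-1}\sin q_l, \tag{8}$$

$$\ddot\theta_l=2\mu_l-\mu_{l+1}\cos q_{l+1}-\mu_{l-1}\cos q_l+T_{l+1}\sin q_{l+1}-T_{l-1}\sin q_l. \tag{9}$$

The first tension equation is $T_1-T_2\cos q_2=\dot\theta_1^2+\mu_2\sin q_2+\bar g\cdot\bar e_1$. Define

$$\delta_1=1,\qquad\delta_l=2-\frac{\cos^2q_l}{\delta_{l-1}}\in[1,2],\qquad\rho_l=\frac{\cos q_l}{\delta_{l-1}} .$$

Let $D$ act on joint $j$. The first $j-3$ tension equations contain no variable of that joint, so they become homogeneous under $D$. Forward elimination gives $DT_l=\rho_{l+1}DT_{l+1}$ for $l\le j-3$.

For $4\le i\le j-4$, Eq. (9) and $\ddot q_i=\ddot\theta_i-\ddot\theta_{i-1}$ now give

$$D\ddot q_i=\chi_i\,\rho_{i+2}\rho_{i+3}\cdots\rho_{j-2}\;DT_{j-2}, \tag{10}$$

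where

$$\chi_i=\sin q_{i+1}-\rho_{i+1}(1+\rho_i)\sin q_i+\rho_{i-1}\rho_i\rho_{i+1}\sin q_{i-1}.$$

Note that $\chi_i=1$ when $q_{i+1}=\pi/2$.

To evaluate the last factor of (10), let $j\le N-1$, set $q_{j-2}=q_{j+1}=\pi/2$ and $q_{j-1}=0$, and let only joint $j$ have a nonzero rate or torque. Equations (8) for $l=j-2,j-1,j$ then decouple from the rest and give

$$T_{j-2}=\frac{\dot q_j^2\cos q_j+\tau_j(2+\cos q_j)\sin q_j}{6-2\cos^2q_j}. \tag{11}$$

The coefficients of $\dot q_j^2$ and $\tau_j$ are nonconstant periodic functions. Hence none of the seven types of derivative annihilates (11).

### B. Loss of Rank at a Right Angle

Put $k=\lfloor\log_2((N-1)/4)\rfloor$ and $n=2^k$. Call joint $4a$ *site* $a$, for $1\le a\le n$. Call joint $4l+2$ *gate* $l$, for $1\le l<n$.

Shrink $\mathcal U$ to a small open box about the given state. For a set $Z$ of gates, let $\mathcal U_Z$ be the part of the box where those gates have angle $\pi/2$.

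For $a<b$, let $E_{ab}=D\ddot q_{4a}$, with $D$ acting on joint $4b$. By (10), $E_{ab}$ vanishes on $\mathcal U_Z$ if $Z$ meets $[a,b)$.

If $Z$ does not meet $[a,b)$, then $E_{ab}$ is nonzero on a dense subset of $\mathcal U_Z$. Indeed, each factor in (10) is analytic and not identically zero on the affine subspace containing $\mathcal U_Z$. For the last factor this follows from (11), whose conditions are compatible with right angles at all gates.

For a set $\mathcal S$ of sites, let $x_{\mathcal S}$ collect their records. In the $C^1$ case, define $r_Z(\mathcal S)$ as the maximum rank of the differential of $x_{\mathcal S}$ restricted to $\mathcal U_Z$. In the semialgebraic case, define it as $\dim x_{\mathcal S}(\mathcal U_Z)$. In both cases $r_Z$ is nonnegative and subadditive, and $r_Z(\mathcal S)\le L|\mathcal S|$.

**Claim.** *If $a,b\in\mathcal S$, $a\le l<b$, and $Z$ does not meet $[a,b)$, then*

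$$r_{Z\cup\{l\}}(\mathcal S)\le r_Z(\mathcal S)-1. \tag{12}$$

Write $\mathcal H=\mathcal U_{Z\cup\{l\}}$. The entry $E_{ab}$ is a function of $x_{\mathcal S}$. It vanishes on $\mathcal H$ and is nonzero on a dense set $\mathcal O\subset\mathcal U_Z$. Therefore $x_{\mathcal S}(\mathcal H)$ and $x_{\mathcal S}(\mathcal O)$ are disjoint.

**1) $C^1$ records.** Suppose both ranks equal $r$, and choose $z\in\mathcal H$ where the restriction to $\mathcal H$ has rank $r$. Near $z$, the map on $\mathcal U_Z$ has constant rank $r$, so its local image is an $r$-dimensional manifold.

The restriction to $\mathcal H$ is a submersion onto a neighborhood of $x_{\mathcal S}(z)$ in that manifold. Points of $\mathcal O$ close to $z$ thus have the same records as points of $\mathcal H$. This is a contradiction.

**2) Semialgebraic records.** Take $\mathcal O=\{z\in\mathcal U_Z:E_{ab}\ne0\}$. It is semialgebraic, since $E_{ab}$ is rational in $(\cos q,\sin q,\dot q,\tau)$. By continuity, $x_{\mathcal S}(\mathcal H)$ lies in the closure of $x_{\mathcal S}(\mathcal O)$.

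Every nonempty semialgebraic set $B$ satisfies $\dim(\overline B\setminus B)<\dim B$ [14, Prop. 2.8.13]. Applying this to $B=x_{\mathcal S}(\mathcal O)$ gives (12).

### C. Dimension Count

For $0\le t\le k$, let $Z_t$ be the set of gates divisible by $2^t$. Let $\mathcal S_{t,\xi}$ be the set of sites congruent to $\xi$ modulo $2^t$. Define

$$\Phi_t=\sum_{\xi=0}^{2^t-1}r_{Z_t}(\mathcal S_{t,\xi}).$$

At $t=k$ the classes are singletons, so $\Phi_k\le nL$.

For $t<k$, each class modulo $2^t$ is a union of two classes modulo $2^{t+1}$. Subadditivity gives

$$\sum_{\xi=0}^{2^t-1} r_{Z_{t+1}}(\mathcal S_{t,\xi})\le\Phi_{t+1}.$$

There are $n/2^{t+1}$ gates in $Z_t\setminus Z_{t+1}$. Each lies between two consecutive sites of every class modulo $2^t$, and is the only member of $Z_t$ between them. Adding these gates one at a time and using (12) gives

$$\Phi_t\le\Phi_{t+1}-2^t\cdot\frac n{2^{t+1}}=\Phi_{t+1}-\frac n2 .$$

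Thus $0\le\Phi_0\le nL-kn/2$, which proves R3.

## VII. KKT Dynamics FO/SO Derivatives

Pinning the tip sets the acceleration of mass $N$ to zero. Only the equations of rod $N$ change. Its tension equation becomes

$$T_N-T_{N-1}\cos q_N=\dot\theta_N^2-\mu_{N-1}\sin q_N-\bar g\cdot\bar e_N .$$

Restrict the gate angles to $(0,\pi)$, which defines a convex set of states. The rods are then not all parallel. So the planar contact Jacobian has rank two, and the KKT matrix is invertible.

Moreover, $\delta_l>1$ from the first gate onward. The last elimination denominator, $1-\cos^2q_N/\delta_{N-1}$, is therefore positive, and the tensions are analytic on this set.

Equations (10) and (11) use only the equations of rods $l\le j\le N-1$, so they are unchanged. Sections VI-B and VI-C apply on this set without modification. This proves R4.

## VIII. Summary

The constant-width ID formulas of Ref. [1] have an FD counterpart for single-DoF serial chains with nonzero pivots. They have none with $C^1$ records for robots in general. For almost every revolute robot on a tree of bounded branching, the optimal width at generic states is $\Theta(\sigma)$. Over all robots and states it is $\Theta(\log N)$, and this order is already needed for the pendulum.

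These results concern the size of exact formulas, rather than running time or rounding error. The constant in R2(b) is not optimized, and the maps $\Theta_i$ may be badly conditioned. Impact dynamics are not treated.

Each lower bound depends on its stated model. By Section IV-B, the bound for branched trees disappears if a formula may also read data at the LCAs. The entries used for the pendulum admit discontinuous records of constant width: in (10), store the end factors, the running number of zero $\rho_l$, and the running product of the nonzero ones.

## References

[1] S. Singh, R. P. Russell and P. M. Wensing, "Details of second-order partial derivatives of rigid-body inverse dynamics," arXiv:2203.00679, 2022.

[2] S. Singh, R. P. Russell and P. M. Wensing, "On second-order derivatives of rigid-body dynamics: Theory & implementation," arXiv:2302.06001, 2023.

[3] S. Singh, J. N. Nganga and P. M. Wensing, "Second-order rigid-body dynamics derivatives: A recursive method for the vector-tensor product," arXiv:2612.17758, 2026.

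[4] R. Featherstone, *Rigid Body Dynamics Algorithms*. Springer, 2008.

[5] A. Jain and G. Rodriguez, "Linearization of manipulator dynamics using spatial operators," *IEEE Trans. Syst., Man, Cybern.*, vol. 23, 1993.

[6] R. Featherstone, "A divide-and-conquer articulated-body algorithm for parallel O(log(n)) calculation of rigid-body dynamics," Parts 1 and 2, *Int. J. Robot. Res.*, vol. 18, 1999.

[7] G. N. Frederickson, "Data structures for on-line updating of minimum spanning trees, with applications," *SIAM J. Comput.*, vol. 14, 1985.

[8] G. Meurant, "A review on the inverse of symmetric tridiagonal and block tridiagonal matrices," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[9] R. Vandebril, M. Van Barel and N. Mastronardi, "A note on the representation and definition of semiseparable matrices," *Numer. Linear Algebra Appl.*, vol. 12, 2005.

[10] C. Gavoille, D. Peleg, S. Pérennes and R. Raz, "Distance labeling in graphs," *J. Algorithms*, vol. 53, 2004.

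[11] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[12] N. Alon and B. Schieber, "Optimal preprocessing for answering on-line product queries," technical report, 1987; arXiv:2406.06321.

[13] S. C. Preston, "The motion of whips and chains," arXiv:1105.1944, 2011.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
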